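# The Price of Trust: Limit Cycle and Exact Rate of the Adaptive Distributed Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive distributed Newton method (ADN) of Dünner et al. scales a block-diagonal Hessian by a parameter $\sigma_t$, re-estimates this parameter in every communication round, and discards updates that increase the objective. We determine the fine behavior of its parameter-free version, for smooth losses with or without $L_1$ regularization. Let $\kappa$ be the condition number left after block preconditioning. Whenever $\kappa>6.59$, there is an open set of starting points from which $\sigma_t$ converges to an explicit cycle of period six, with one round in three discarded. For all $\kappa$ above an absolute constant, these cycles determine the worst case. The supremum of the asymptotic rate per round is exactly
$$\Big(1-\frac{9\kappa}{2(\kappa+1)^2}\Big)^{1/3}=1-\frac{3}{2\kappa}+O(\kappa^{-2}),$$
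whatever the dimension, the number of workers and the rest of the spectrum. For quadratics with two distinct eigenvalues we classify all runs.

## 1 Introduction

Communication rounds are the scarce resource in distributed training. A common way to save them is to let each worker minimize a local second-order model. Such a model ignores the curvature that couples different workers, so it has to be scaled by a parameter $\sigma$. A value that is safe for all data is usually pessimistic, and Dünner et al. (2018) therefore adapt $\sigma$ during the run.

They give two rules for doing so. Their rates concern a trust-region rule with an acceptance threshold $\xi>0$, and degenerate at $\xi=0$. Their benchmarks use a parameter-free rule with $\xi=0$. In this paper we study the second rule. We ask where $\sigma_t$ goes, how many rounds are discarded, and what rate results.

**Problem Setup & Distributed Setting.** We consider
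$$F(\alpha)=f(A\alpha)+\omega\|\alpha\|_1,\qquad \omega\ge0, \tag{1}$$
where the columns of $A\in\mathbb R^{d\times n}$ are partitioned among $K$ workers. This includes least squares, the lasso and sparse logistic regression. Write $H(\alpha)=A^\top\nabla^2f(A\alpha)A$, and let $\tilde H(\alpha)$ be its block-diagonal part.

**Contributions.** Near the solution, the parameter-free rule is a preconditioned Barzilai–Borwein (BB) rule combined with a descent test. For BB without the test, Yang and Yuan (2026) showed that the worst-case rate is $(\kappa-1)/(\kappa+1)$. We show that the test changes both the dynamics and the rate.

- It creates an attracting family of six-cycles for every spectrum with $\kappa>\kappa_c\approx6.588$ (Theorem 2).
- For large $\kappa$ we obtain the exact worst-case rate. It costs about $4/3$ as many rounds as the best constant $\sigma$ (Theorem 3).
- For quadratics with two eigenvalues and $\kappa>2$, almost every run either lands exactly on a six-cycle or converges with order $5^{1/5}$ (Theorem 4).

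## 2 Method Description

### 2.1 Algorithm Procedure

We assume exact local solves. Let $\|\Delta\|_t^2=\Delta^\top\tilde H(\alpha_t)\Delta$. Starting from any $\alpha_0$ and $\sigma_0>0$, round $t$ computes
$$\Delta_t=\arg\min_\Delta\ \nabla f(A\alpha_t)^\top A\Delta+\tfrac{\sigma_t}{2}\|\Delta\|_t^2+\omega\|\alpha_t+\Delta\|_1, \tag{2}$$
which splits over the workers, and then
$$\sigma_{t+1}=\frac{f(A\alpha_t+A\Delta_t)-f(A\alpha_t)-\nabla f(A\alpha_t)^\top A\Delta_t}{\frac12\|\Delta_t\|_t^2}. \tag{3}$$
(In the degenerate case $A\Delta_t=0$ we keep $\sigma_t$.) The round is *accepted*, with $\alpha_{t+1}=\alpha_t+\Delta_t$, if $F(\alpha_t+\Delta_t)\le F(\alpha_t)$. Otherwise it is *rejected* and $\alpha_{t+1}=\alpha_t$. A run terminates if it reaches a minimizer. We count all rounds, and define
$$\mathrm{rate}=\limsup_{t\to\infty}\,(F(\alpha_t)-F^\star)^{1/(2t)},$$
with value $0$ for a terminating run.

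### 2.2 Local Model

The following nondegeneracy conditions hold throughout.

**Assumption 1.**

(i) The gradient of $f$ is Lipschitz, and $\nabla^2f$ is positive definite and locally Lipschitz. The columns held by each worker are linearly independent.

(ii) $F$ has a minimizer $\alpha^\star$ with support $S$, where we take $S=\{1,\dots,n\}$ if $\omega=0$. The columns indexed by $S$ are linearly independent, and $|A_{:,i}^\top\nabla f(A\alpha^\star)|<\omega$ for $i\notin S$.

Put $B=\tilde H(\alpha^\star)_{SS}$ and $M=B^{-1/2}H(\alpha^\star)_{SS}B^{-1/2}$. Let $m$ and $L$ be the extreme eigenvalues of $M$, and let $\kappa=L/m$. For $\alpha_t$ near $\alpha^\star$ and supported on $S$, set $g_t=B^{-1/2}\nabla_SF(\alpha_t)$. Then $F(\alpha_t)-F^\star\asymp\|g_t\|^2$.

**Lemma 1.** *Every run converges to $\alpha^\star$. If it does not terminate, then for all large $t$ the iterate is supported on $S$ and $\sigma_t\in[m/2,2L]$. At any such state close enough to $\alpha^\star$, the round is accepted if and only if $\sigma_{t+1}\le2\sigma_t$, and*
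$$\sigma_{t+1}=\frac{g_t^\top Mg_t}{g_t^\top g_t}+O(\|g_t\|),\qquad g_{t+1}=\Big(I-\frac M{\sigma_t}\Big)g_t+O(\|g_t\|^2)\ \text{ if accepted}. \tag{4}$$
*For quadratic $f$ and $\omega=0$, this description holds at every state, without error terms.*

So an accepted round is followed by a BB step, and a rejected round by an exact line-search step.

### 2.3 A Cycle of Six Rounds

Drop the error terms in (4). Suppose $g=g^{(m)}+g^{(L)}$ lies in the two extreme eigenspaces, with *ratio* $z=\|g^{(L)}\|^2/\|g^{(m)}\|^2$. Its Rayleigh quotient is
$$r(z)=\frac{m+Lz}{1+z}.$$
An accepted round with $\sigma=r(z')$ multiplies the ratio by $(L-\sigma)^2/(\sigma-m)^2=z'^{-2}$. Define
$$\sigma_+=r(z),\quad\sigma_-=r(1/z),\quad\sigma_*=r(z^{-3}),\qquad \mathcal Z_\kappa=\{z>1:\ \sigma_+>2\sigma_->4\sigma_*\}.$$
For $z\in\mathcal Z_\kappa$, the following six rounds repeat.

| $t \bmod 6$ | 0 | 1 | 2 | 3 | 4 | 5 |
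|---|---|---|---|---|---|---|
| ratio of $g_t$ | $z$ | $z$ | $1/z$ | $z^{-3}$ | $1/z$ | $1/z$ |
| $\sigma_t$ | $\sigma_-$ | $\sigma_+$ | $\sigma_+$ | $\sigma_-$ | $\sigma_*$ | $\sigma_-$ |
| outcome | rejected | accepted | accepted | accepted | rejected | accepted |

One period multiplies $g$ by $P_z(M)^2$, where $P_z(\mu)=(1-\mu/\sigma_+)(1-\mu/\sigma_-)$. Since $\sigma_++\sigma_-=m+L$, we have $P_z(m)=P_z(L)$. The rate of the cycle is therefore
$$q(\kappa,z)=P_z(m)^{1/3}=\Big(1-\frac{mL}{\sigma_+\sigma_-}\Big)^{1/3}=\Big(1-\frac{\kappa(1+z)^2}{(\kappa z+1)(\kappa+z)}\Big)^{1/3}. \tag{5}$$

Clearing denominators shows that $z\in\mathcal Z_\kappa$ if and only if
$$z>2,\qquad \kappa>\frac{2z-1}{z-2},\qquad \kappa>\frac{z(z^2+z-1)}{z^2-z-1}. \tag{6}$$
The derivative of the last fraction has the sign of $z^4-2z^3-3z^2-2z+1$. Its minimum on $(2,\infty)$ is thus attained where $z+1/z=1+\sqrt6$, that is, at $z\approx3.130$. Call this minimum $\kappa_c\approx6.588$. The other fraction is below $5$ there, so $\mathcal Z_\kappa$ is nonempty exactly when $\kappa>\kappa_c$.

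## 3 Convergence Analysis

Our first result shows that the cycle survives both the intermediate eigenvalues and the nonlinear terms.

**Theorem 2 (limit cycle).** *Let $\kappa>\kappa_c$. Let $U$ be any nonempty open subset of the nonempty set $\mathcal Z_\kappa\cap(2,3+2\sqrt2)$. There is a nonempty open set of pairs $(\alpha_0,\sigma_0)$ from which the run converges to the six-cycle of some $z\in U$, in the following sense. For each residue of $t$ modulo $6$, the outcome is that of the table and $\sigma_t$ tends to the tabulated value. In particular, the empirical law of $\sigma_t$ tends to*
$$\tfrac13\delta_{\sigma_+}+\tfrac12\delta_{\sigma_-}+\tfrac16\delta_{\sigma_*}.$$
*Moreover, $(F(\alpha_t)-F^\star)^{1/(2t)}\to q(\kappa,z)$.*

The slowest cycles approach the rejection boundary $\sigma_+=2\sigma_-$. Our main result is that no run is slower than this limit.

**Theorem 3 (exact worst-case rate).** *There is an absolute constant $\kappa_0$ such that, for every problem satisfying Assumption 1 with $\kappa\ge\kappa_0$,*
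$$\sup_{\alpha_0,\sigma_0}\ \mathrm{rate}\;=\;q(\kappa):=\Big(1-\frac{9\kappa}{2(\kappa+1)^2}\Big)^{1/3}.$$
*Already for $\kappa\ge7$, every number below $q(\kappa)$ is exceeded by the rate on a nonempty open set of pairs $(\alpha_0,\sigma_0)$.*

For comparison, the best constant $\sigma=(m+L)/2$ has local rate $(\kappa-1)/(\kappa+1)=1-2/\kappa+O(\kappa^{-2})$.

With two eigenvalues, all runs can be described.

**Theorem 4 (classification).** *Let $f$ be quadratic and $\omega=0$. Suppose $M$ has exactly two distinct eigenvalues and $\kappa>2$. After finitely many rounds, every nonterminating run does one of the following.*

*(a) It keeps $\sigma_t=(m+L)/2$. This happens only for a null set of pairs $(\alpha_0,\sigma_0)$.*

*(b) It follows a six-cycle exactly. This is possible if and only if $\kappa>\kappa_c$.*

*(c) It rejects exactly every fifth round, and $-\log(F(\alpha_t)-F^\star)\asymp5^{t/5}$.*

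**Proof Sketch**

We outline the upper bound in Theorem 3. Complete proofs of all results are in the Appendix.

**Step 1.** We pass to stationary sequences, following Yang and Yuan (2026). Call the accepted rounds *steps*, and number them by $k$. For step $k$, let

- $s_k$ be the value of $\sigma$ used;
- $R_k$ be $1$ if the preceding round was rejected, and $0$ otherwise;
- $\theta_k$ be the factor by which the step multiplies $\|g\|$;
- $p_k(\mu)$ be the fraction of $\|g\|^2$ in the eigenspace of $\mu$ before the step, and $r_k=\sum_\mu\mu\,p_k(\mu)$.

In the limit these quantities obey
$$\theta_k^2\,p_{k+1}(\mu)=\Big(1-\frac\mu{s_k}\Big)^2p_k(\mu),\qquad
\begin{cases}s_k=r_{k-1}&\text{if }R_k=0,\\ s_k=r_k\ge2r_{k-1}&\text{if }R_k=1.\end{cases} \tag{7}$$
For a stationary ergodic solution of (7), put $\Gamma=-\mathbb E\log\theta_0$ and $\nu=\mathbb ER_0$. A step then takes $1+\nu$ rounds on average. Write $c=-\log q(\kappa)$ and $\ell_\mu(s)=-\log|1-\mu/s|$.

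**Lemma 5.** *If $\Gamma\ge c(1+\nu)$ for all stationary ergodic solutions of (7), then every run has rate at most $e^{-c}$. In such a solution with $\Gamma<\infty$, each eigenvalue $\mu$ has either $p_0(\mu)=0$ almost surely or $p_0(\mu)>0$ almost surely. In the second case call $\mu$ active. At least two eigenvalues are active, and*
$$\mathbb E\,\ell_\mu(s_0)=\Gamma\qquad\text{for every active }\mu. \tag{8}$$

Since $\nu\le1$, only solutions with $\Gamma\le2c$ need attention. Fix one, and let $a$ be its smallest active eigenvalue.

**Step 2.** An interior eigenvalue can stay active only if the steps are long on average. They then gain more than the rejections can cost.

**Lemma 6.** *If $\kappa\ge\kappa_0$ and some active eigenvalue lies in $[1000a,3L/4]$, then $\Gamma\ge c(1+\nu)$.*

**Step 3.** Otherwise the active eigenvalues form two clusters. This restricts the possible patterns of rejections, and we can cut the sequence into groups that each gain at least $c$ per round. The only tight group is the six-cycle.

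**Lemma 7.** *If $\kappa\ge\kappa_0$ and no active eigenvalue lies in $[1000a,3L/4]$, then $\Gamma\ge c(1+\nu)$.*

**Remark.** No separation between eigenvalues is assumed, so $\kappa_0$ does not depend on the problem. The value that our proof gives is large, and we have not optimized it.

## 4 Related Work

**Block-Diagonal Models.** CoCoA (Smith et al., 2018) uses the safe value $\sigma=K$, and ADN (Dünner et al., 2018) makes the choice adaptive. Mendler-Dünner and Lucchi (2020) study block preconditioning with random partitions, and note that their analysis does not fully cover ADN.

**Barzilai–Borwein Methods.** Without a descent test, BB is generically superlinear on two-dimensional quadratics, with order $\sqrt2$ (Barzilai and Borwein, 1988; Dai, 2013). The linear recurrence used for Theorem 4 comes from these works. In general dimension, Li and Sun (2021) proved the rate $1-1/\kappa$.

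The closest work is that of Yang and Yuan (2026), who obtained the sharp rate $(\kappa-1)/(\kappa+1)$, also for local nonlinear problems. We take from them the passage to ergodic measures and the use of telescoping logarithmic weights. Their extremal orbit is an unstable fixed point, and a one-step inequality at the two spectral endpoints proves their bound. That bound fails for ADN once rejected rounds are counted. Lemmas 6 and 7 supply the joint control of progress and rejections that is needed.

Li, Jiang and Hong (2026) gave a computer-assisted construction of an attracting seven-cycle of plain BB, for an open family of spectra in each dimension at least four. Our cycle is caused by the descent test, exists already in dimension two, and occurs for every spectrum with $\kappa>\kappa_c$.

**Monotone vs Nonmonotone Safeguards.** It has long been argued that enforcing descent spoils BB, which is why nonmonotone line searches are standard (Raydan, 1997; Fletcher, 2005). Theorems 2–4 give an exact form of this principle for the safeguard in ADN.

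**Steepest Descent.** Akaike (1959) showed that exact line search ends in a zigzag between two eigenspaces. The accepted rounds of our cycle use each of the two step sizes of such a zigzag twice, and $z<3+2\sqrt2$ is the classical condition for that zigzag to damp every interior eigenvalue. Raydan and Svaiter (2002) studied the deliberate repetition of line-search steps.

## 5 Worked Examples

**Two Workers.** Let $F(\alpha)=\frac12\alpha^\top H\alpha$ with $H=\begin{pmatrix}1&0.8\\0.8&1\end{pmatrix}$ and one coordinate per worker. Then $m=0.2$, $L=1.8$ and $\kappa=9$. Start from the gradient $(3,1)$, which has ratio $z=4\in\mathcal Z_9$, and from $\sigma_0=0.52$. The parameter repeats
$$0.52,\quad1.48,\quad1.48,\quad0.52,\quad73/325,\quad0.52$$
forever. The rate is about $0.810$, whereas keeping $\sigma=1$ gives $0.8$.

**Gain of Adaptivity with Many Workers.** Give each of $K$ workers one feature, with $A^\top A=(1-\varrho)I+\varrho\mathbf 1\mathbf 1^\top$ for a fixed $\varrho\in(0,1)$. Take $f(v)=\frac12\|v-b\|^2$ with $b$ standard Gaussian, and let $\omega=0$, $\alpha_0=0$, $\sigma_0=1$.

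**Corollary 8.** *As $K\to\infty$, the run lands on a six-cycle with probability tending to one, and*
$$K(1-\mathrm{rate})\ \xrightarrow{\ \text{law}\ }\ \frac{1-\varrho}{3\varrho}\Big(Z+2+\frac1Z\Big),\qquad Z=\Phi\Big(\frac{\varrho N^2}{1-\varrho}\Big).$$
*Here $N$ is standard normal. The function $\Phi$, defined in Appendix A.7, takes values in $(2,\infty)$ and equals $\max(z,1/z)$ whenever that exceeds $2$.*

The safe value $\sigma=K$ gives $K(1-\mathrm{rate})=1-\varrho$. On these data, the asymptotic speed-up from adaptivity therefore stays bounded in probability as $K$ grows. Without the descent test, the same run would almost surely converge superlinearly.

## 6 Conclusion

We have shown that the parameter of ADN need not settle, found a cycle that it can be drawn to, and proved that this cycle gives the exact worst-case rate on ill-conditioned problems. The loss against the best constant $\sigma$ comes from the rejected rounds. For $\omega=0$ their communication could be saved by rescaling the rejected update, although this would not remove the cycle.

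We do not know the smallest valid $\kappa_0$, or the size of the cycle's basin for a general spectrum. Inexact local solvers, and curved regularizers kept outside $f$, are not covered by our analysis.

## References

- Akaike, H. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Ann. Inst. Statist. Math.* 11, 1959.
- Barzilai, J. and Borwein, J. M. Two-point step size gradient methods. *IMA J. Numer. Anal.* 8, 1988.
- Dai, Y.-H. A new analysis on the Barzilai–Borwein gradient method. *J. Oper. Res. Soc. China* 1, 2013.
- Dünner, C., Lucchi, A., Gargiani, M., Bian, A., Hofmann, T. and Jaggi, M. A distributed second-order algorithm you can trust. *ICML*, 2018. arXiv:1806.07569.
- Fletcher, R. On the Barzilai–Borwein method. In *Optimization and Control with Applications*, Springer, 2005.
- Li, D., Jiang, X. and Hong, M. Barzilai–Borwein fails superlinear convergence on an open set of quadratics for every dimension $n\ge4$. arXiv:2607.21579, 2026.
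- Li, D. and Sun, R. On a faster R-linear convergence rate of the Barzilai–Borwein method. arXiv:2101.00205, 2021.
- Mendler-Dünner, C. and Lucchi, A. Randomized block-diagonal preconditioning for parallel learning. *ICML*, 2020.
- Nagell, T. The Diophantine equation $x^2+7=2^n$. *Ark. Mat.* 4, 1961.
- Raydan, M. The Barzilai and Borwein gradient method for the large scale unconstrained minimization problem. *SIAM J. Optim.* 7, 1997.
- Raydan, M. and Svaiter, B. F. Relaxed steepest descent and Cauchy–Barzilai–Borwein method. *Comput. Optim. Appl.* 21, 2002.
- Smith, V., Forte, S., Ma, C., Takáč, M., Jordan, M. I. and Jaggi, M. CoCoA: A general framework for communication-efficient distributed optimization. *JMLR* 18, 2018.
- Yang, S. and Yuan, Y.-X. The sharp worst-case asymptotic rate of the Barzilai–Borwein method in $\mathbb R^d$ and Hilbert spaces. arXiv:2608.07839, 2026.

# Appendix

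## A Analysis

We first establish the local model (A.1) and the attraction of the cycle (A.2). Sections A.3–A.5 carry out the three steps of the upper bound, and A.6 concludes Theorem 3. Section A.7 treats two eigenvalues.

### A.1 Local Model: Proof of Lemma 1

*Convergence.* Strict convexity of $f$ makes $A\alpha$ the same at all minimizers, so $\alpha^\star$ is unique by Assumption 1(ii). The initial sublevel set is therefore compact, and $\tilde H$ is uniformly positive definite on it. By (3) and smoothness, $\sigma_t$ is bounded above.

Let $\delta_t$ be the decrease of the model (2) from $0$ to $\Delta_t$. Strong convexity of the model gives $\delta_t\ge\frac{\sigma_t}2\|\Delta_t\|_t^2$, and (3) gives
$$F(\alpha_t)-F(\alpha_t+\Delta_t)\ge\delta_t-\tfrac12(\sigma_{t+1}-\sigma_t)\|\Delta_t\|_t^2.$$
Since $\sigma_t$ is bounded, $\sigma_{t+1}\le\frac32\sigma_t$ holds infinitely often. Each such round is accepted and decreases $F$ by at least $\delta_t/2$. Hence $\delta_t\to0$ along these rounds.

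Testing the model at $\lambda(\alpha^\star-\alpha_t)$ and using convexity gives $\delta_t\ge\lambda(F(\alpha_t)-F^\star)-C\lambda^2$ for all $\lambda\in[0,1]$, with $C$ independent of $t$. As $F(\alpha_t)$ is monotone, it tends to $F^\star$, and $\alpha_t\to\alpha^\star$.

*Support.* The optimality condition for (2) is
$$-A^\top\nabla f(A\alpha_t)-\sigma_t\tilde H(\alpha_t)\Delta_t\in\omega\,\partial\|\cdot\|_1(\alpha_t+\Delta_t). \tag{9}$$
Along accepted rounds $\Delta_t\to0$. The coordinates of the left side outside $S$ are then eventually below $\omega$ in absolute value, which forces $\alpha_{t+1}$ to vanish there. Later accepted updates are small and supported on $S$, so they produce $\sigma_{t+1}\in[m/2,2L]$.

*Expansion.* Let $\alpha_t$ be supported on $S$ and near $\alpha^\star$, with $\sigma_t\in[m/2,2L]$. The vector equal to $-\sigma_t^{-1}(\tilde H(\alpha_t)_{SS})^{-1}\nabla_SF(\alpha_t)$ on $S$ and zero elsewhere is small and satisfies (9). It is therefore $\Delta_t$. Taylor's formula gives (4), so $\sigma_{t+1}\in[m/2,2L]$ again. The regularizer is linear along this update, which yields
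$$F(\alpha_t+\Delta_t)-F(\alpha_t)=(\tfrac12\sigma_{t+1}-\sigma_t)\|\Delta_t\|_t^2.$$
This is the acceptance criterion. For quadratic $f$ and $\omega=0$, the computation is exact everywhere. ∎

### A.2 Attraction of the Cycle: Proof of Theorem 2

Fix $z_0\in U$. The polynomial $P_z$ is a convex quadratic with $P_z(m)=P_z(L)\in(0,1)$. Its minimum is
$$-\frac{(\sigma_+-\sigma_-)^2}{4\sigma_+\sigma_-}=-\frac{(z-1)^2}{4z}P_z(m).$$
For $1<z<3+2\sqrt2$ we have $(z-1)^2<4z$, and so
$$|P_z(\mu)|<P_z(m)\qquad\text{for }m<\mu<L. \tag{10}$$

For a state supported on $S$, write $g=g^{(m)}+g^{(L)}+g^\perp$. Let $z$ be the ratio of the first two components, and let $J=\|g^\perp\|/\|g^{(m)}\|$. Let $V_\varepsilon$ be the set of such states with $g\ne0$ for which
$$|z-z_0|,\qquad|\sigma-r(1/z_0)|,\qquad J,\qquad\|g\|$$
are all below $\varepsilon$.

Start in $V_\varepsilon$ with $\varepsilon$ small. The first round is rejected and sets $\sigma=r(z)+O(J+\|g\|)$, regardless of the previous value. All decisions in the table hold strictly, and all tabulated values lie strictly between $m$ and $L$. Applying (4) five more times therefore reproduces the table for the parameter $z$, with errors $O(J+\|g\|)$ in each $\sigma$.

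The four accepted rounds multiply each eigencomponent by $P_z(\mu)^2+O(J+\|g\|)$ and add $O(\|g\|^2)$. By (10), there are $\vartheta<1$ and $C$ such that the state after six rounds satisfies
$$\|g^+\|\le\vartheta\|g\|,\qquad J^+\le\vartheta J+C\|g\|,\qquad|z^+-z|+|\sigma^+-r(1/z)|\le C(J+\|g\|).$$
Thus $J+C'\|g\|$ contracts geometrically for a large $C'$, and the total drift of $z$ is at most a constant times its initial value.

By induction, a run starting in $V_{\varepsilon'}$ with $\varepsilon'\ll\varepsilon$ returns to $V_\varepsilon$ every six rounds. Along these returns $J\to0$, and $z$ converges to a point of $U$. The limits of $\sigma_t$ and the rate (5) follow.

If $\omega>0$, the set $V_{\varepsilon'}$ is open only among states supported on $S$. Choose a state in it that is again in $V_{\varepsilon'}$ six rounds later. These six rounds depend continuously on the initial pair, because (2) is strongly convex and all decisions are strict. By (9), the first accepted update lands on the support $S$. So a full neighborhood of the chosen state enters $V_{\varepsilon'}$ after six rounds. ∎

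### A.3 Stationary Sequences: Proof of Lemma 5

Consider a nonterminating run. After a late rejection in round $t$, both $\sigma_{t+1}$ and $\sigma_{t+2}$ are within $o(1)$ of the same Rayleigh quotient, so round $t+1$ is accepted. Step $k$ therefore takes $1+R_k$ rounds for large $k$. By Lemma 1, the tuples $(p_k,s_k,R_k,\theta_k)$ eventually lie in a compact set and satisfy (7) up to errors that tend to zero.

Form the empirical measures of the shifts of this sequence on the compact sequence space. Every weak limit is shift-invariant and is supported on exact solutions of (7). The function $\log\theta_0+c(1+R_0)$ is upper semicontinuous and bounded above. The portmanteau theorem, the ergodic decomposition and the hypothesis give
$$\limsup_{j\to\infty}\frac1j\sum_{k<j}\big(\log\theta_k+c(1+R_k)\big)\le0.$$
This says that $\log\|g_t\|+ct\le o(t)$, so the rate is at most $e^{-c}$.

Now take an ergodic solution with $\Gamma<\infty$. Then $\theta_k>0$ almost surely, so $p_k(\mu)=0$ implies $p_{k+1}(\mu)=0$. By stationarity and ergodicity this event has probability $0$ or $1$. If only one eigenvalue were active, $s_k$ would equal it and $\theta_k$ would vanish.

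For active $\mu$, (7) gives
$$\ell_\mu(s_k)+\log\theta_k=\tfrac12\big(\log p_k(\mu)-\log p_{k+1}(\mu)\big).$$
The averages of the right side telescope, and tend to zero in probability by stationarity. On the left, $\ell_\mu$ is bounded below and $\log\theta_0$ is integrable. By Birkhoff's theorem, the averages there tend to $\mathbb E\ell_\mu(s_0)-\Gamma$. This proves (8). ∎

**Conventions for A.4 and A.5.** System (7) is scale-invariant, so we take $L=1$ and $m=1/\kappa$. We write $y=1/s$. Since at least two eigenvalues are active, $a<s_k<1$. From $\ell_a(s)\ge ay$ and (8),
$$m\le a\le a\,\mathbb Ey_0\le\Gamma\le2c=3m+O(m^2). \tag{11}$$
Thus taking $\kappa_0$ large makes $a$ as small as we wish. All constants in $O(\cdot)$ are absolute.

With $T=1+a$, define
$$c_a=\tfrac13\big(\ell_a(T/3)+\ell_a(2T/3)\big)=-\tfrac13\log\Big(1-\frac{9a}{2(1+a)^2}\Big).$$
This is increasing in $a$, so $c=c_m\le c_a=\frac32a+O(a^2)$. We also use $\log|1-x|\le x/e$ for $x\ge0$.

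### A.4 An Active Interior Eigenvalue: Proof of Lemma 6

If $R_k=\dots=R_{k+3}=1$, then $s_k=r_k\le r_{k+3}/8\le1/8$. With $\pi=\mathbb P(y_0\ge8)$, this gives $4\nu\le3+\pi$, that is,
$$\tfrac32(1+\nu)\le2.625+0.375\,\pi. \tag{12}$$

Let $\lambda\in[1000a,3/4]$ be active. Put $\beta=2$ if $\lambda\le\frac12$, and $\beta=\frac65$ otherwise. We claim that for all $y\ge1$,
$$y-\frac\beta\lambda\log|1-\lambda y|\ \ge\ 2.64+0.38\cdot\mathbf 1_{\{y\ge8\}}. \tag{13}$$

*The case $\lambda y<1$.* The left side is at least $y$, which covers $y\ge8$. It is also increasing in $y$. At $y=1$ it is at least $3$ when $\beta=2$, and at least $1+\frac{12}5\log2>2.66$ when $\beta=\frac65$.

*The case $\lambda y>1$.* The minimum of the left side is $(1+\beta-\beta\log\beta)/\lambda$. This exceeds $3.22$ when $\beta=2$, and $2.64$ when $\beta=\frac65$. When $\beta=\frac65$ and $y\ge8$, the left side is at least $y(1-\beta/e)>4$.

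This proves (13). Multiply it by $a$, take expectations, and use (8), (11), (12) and $a\beta/\lambda\le0.002$:
$$1.002\,\Gamma\ \ge\ a(2.64+0.38\,\pi)\ \ge\ 1.005\cdot\tfrac32a(1+\nu).$$
Since $c\le\frac32a+O(a^2)$, the lemma follows for small $a$. ∎

### A.5 Two Clusters: Proof of Lemma 7

Let $a'$ be the largest active eigenvalue below $1000a$, and put $\eta=a'-a$. Let $\lambda$ be the smallest active eigenvalue above $3/4$. It exists, since otherwise $s_k\le1000a$ and $\Gamma\ge10^{-3}$, contrary to (11). All active eigenvalues lie in $[a,a']\cup[\lambda,1]$.

#### A.5.1 Two constraints on the dynamics

**(C1)** *If $R_{k+1}=1$, then $y_k>2.4$.*

Suppose that $y_k\le2.4$. Put $r=r_k\le r_{k+1}/2\le\frac12$ and $\varphi(\mu)=(1-\mu y_k)^2$. We have $\varphi\le1.96$ on $[0,1]$. Hence for $\mu\ge r$,
$$(\mu-2r)\varphi(\mu)\le(\mu-r)\varphi(\mu)\le1.96(\mu-r).$$
An active $\mu<r$ is at most $a'$, so $\varphi(\mu)>0.98$ and
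$$(\mu-2r)\varphi(\mu)\le2(\mu-r)\varphi(\mu)<1.96(\mu-r).$$
The second case includes $\mu=a$. Averaging under $p_k$ gives $\theta_k^2(r_{k+1}-2r)<0$, which contradicts (7).

**(C2)** *If $s_k=r_k\in[a',\lambda]$, then $a+\lambda\le r_k+r_{k+1}\le1+a'$.*

Put $r=r_k$, and let $V>0$ be the variance of $p_k$. By (7), $r_{k+1}=r+V^{-1}\sum_\mu(\mu-r)^3p_k(\mu)$. Expanding around $r$ shows that, for all real $x,x'$,
$$V\,(r_k+r_{k+1}-x-x')=\sum_\mu(\mu-r)(\mu-x)(\mu-x')\,p_k(\mu).$$
Every term is nonnegative for $(x,x')=(a,\lambda)$, and nonpositive for $(x,x')=(a',1)$.

#### A.5.2 The gain of a step

Define
$$G=(1-10^{-3}-a)\,\ell_a+10^{-3}\ell_{a'}+a\,\ell_\lambda .$$
By (8), $\mathbb EG(s_0)=\Gamma$. We claim that for $a<s<1$,
$$G(s)\ge a(1-2a)\,\chi(y),\qquad\chi(y):=\min\{100,\ y-\log\max(y-1,\tfrac14)\}. \tag{14}$$

If $s>a'$, then $\ell_{a'}\ge\ell_a\ge ay$ and $|1-\lambda y|\le\max(y-1,\frac14)$. Hence
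$$G\ge a\big(y-\log\max(y-1,\tfrac14)\big)-a^2y.$$
The bracket is at least $y/2$, which gives (14).

If $s\le a'$, then $y\ge1/(1000a)$ is large and $\chi(y)=100$. We have $\ell_a\ge ay$, $\ell_{a'}\ge-1000ay/e$ and $\ell_\lambda\ge-\log y$. Therefore $G\ge a(y/2-\log y)\ge100a$.

The function $y-\log(y-1)$ is convex with its minimum at $y=2$. This gives the following bounds.

| range of $y$ | all | $\le4/3$ | $\le3/2$ | $\ge2.4$ | $\ge3.9$ | $\ge5$ |
|---|---|---|---|---|---|---|
| lower bound on $\chi$ | $2$ | $2.38$ | $2.19$ | $2.06$ | $2.8$ | $3.6$ |

Call a set of steps *good* if $\sum G(s_k)\ge c\sum(1+R_k)$ over that set. By (14), for small $a$ it suffices that
$$\sum\chi(y_k)\ge1.505\sum(1+R_k). \tag{15}$$
We will partition all steps from some index onward into finite good intervals. Birkhoff's theorem, applied along their endpoints, then gives $\Gamma\ge c(1+\nu)$.

#### A.5.3 Cutting the sequence into good groups

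A single step with $R_k=0$ satisfies (15), which settles the case $\nu=0$. If $\nu>0$, there are almost surely infinitely many rejections. Start a new *block* at each $k$ with $R_k=1$. A block of $j$ steps takes $j+1$ rounds. Its first two steps, if it has two, use the same value of $s$. By (C1), its last step has $y>2.4$.

A block with $j\ge3$ is good, since $2j+0.06\ge1.505(j+1)$. A block with $j\le2$ whose first value is at most $a'$ is good, since it contains a step with $\chi=100$. Call the remaining blocks *short*.

Suppose a short block starts at step $k$ with value $u$. Its last step also uses $u$, so $a'<u<5/12$ and (C2) applies. Let $v$ be the first value of the next block.

- If $j=2$, then $r_{k+1}>\frac34-u>\frac13$, and $v=r_{k+2}\ge2r_{k+1}>\frac23$.
- If $j=1$, then $v\ge2u$ and $u+v\ge a+\lambda$, so
$$v\ge\tfrac23(a+\lambda)>\tfrac12. \tag{16}$$

In both cases, (C1) shows that no rejection follows a step with value $v$. The next block therefore has $j'\ge3$ steps, and is not short. We merge each short block with its successor.

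If $j=2$, the merged group takes $j'+4$ rounds. It is good, because
$$\sum\chi\ge2(2.06)+2(2.19)+2.06+2(j'-3)=10.56+2(j'-3)\ge1.505\,(j'+4).$$

If $j=1$, the first four steps have values $u,v,v,w$, where $w=r_{k+2}$. They take six rounds, and each later step in the group is good by itself. It remains to prove
$$G(u)+2G(v)+G(w)\ge6c. \tag{17}$$

#### A.5.4 The critical group

If $v>\frac34$, then $u<\frac14+a'$ by (C2), so $\sum\chi\ge2.8+2(2.38)+2=9.56$. If $\min(u,w)\le\frac15$, then $\sum\chi\ge9.6$. In both cases (15) holds.

Otherwise (C2) also applies to the pair $(v,w)$, and
$$u,v,w\in[\tfrac15,\tfrac34],\qquad u+v\ge a+\lambda,\qquad a+\lambda\le v+w\le T+\eta.$$
For $s\in[\frac15,\frac34]$ we have $\ell_{a'}(s)-\ell_a(s)\ge\eta$, and hence
$$G(s)\ge\ell_a(s)+10^{-3}\eta+a\log\frac{s-a}{\lambda-s}.$$
For $s,s'$ in this range with $s+s'\ge a+\lambda$, the inequality $\log x\ge1-1/x$ gives
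$$\log\frac{(s-a)(s'-a)}{(\lambda-s)(\lambda-s')}\ \ge\ \frac{(\lambda-a)(s+s'-a-\lambda)}{(s-a)(s'-a)}\ \ge\ s+s'-a-\lambda\ \ge\ 0.$$
Applying this to $(u,v)$ and to $(v,w)$, we obtain
$$G(u)+2G(v)+G(w)\ge\ell_a(u)+2\ell_a(v)+\ell_a(w)+0.004\,\eta+a(v+w-a-\lambda).$$

The function $\ell_a$ is convex and decreasing. On $[\frac15,1]$, the quantity $-\ell_a'(s)=a/(s(s-a))$ is at least $a$ and is $O(a)$. Since $u\le v/2$ and $w\le T-v+\eta$,
$$\ell_a(u)\ge\ell_a(v/2),\qquad\ell_a(w)\ge\ell_a(T-v)+a(T-v-w)-O(a\eta).$$
The term $0.004\,\eta$ absorbs $O(a\eta)$. Therefore
$$G(u)+2G(v)+G(w)\ge h(v)+a(1-\lambda),\qquad h(v):=\ell_a(v/2)+2\ell_a(v)+\ell_a(T-v). \tag{18}$$

The function $h$ is convex, with $h(2T/3)=6c_a$ and
$$h'(2T/3)=\frac{3a}T\Big(\frac1{2T/3-2a}-\frac1{2T/3-a}\Big).$$
This derivative is positive and is $O(a^2)$. By (16), $v-2T/3\ge-\frac23(1-\lambda)$, so the tangent line gives
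$$h(v)\ge6c_a-O(a^2)(1-\lambda).$$
For small $a$, the term $a(1-\lambda)$ in (18) absorbs this loss. Since $c_a\ge c$, we obtain (17). ∎

### A.6 Final Convergence Result: Proof of Theorem 3

Lemmas 5–7 give $\mathrm{rate}\le q(\kappa)$ for every run when $\kappa\ge\kappa_0$.

For the lower bound, let $\kappa\ge7$ and $z_\kappa=(2\kappa-1)/(\kappa-2)\in(2,2.6]$. At $z_\kappa$, the first fraction in (6) equals $\kappa$. For $z>2$, the second fraction is smaller than the first exactly when $z^2-3z+1<0$, which holds at $z_\kappa$. So every $z$ slightly above $z_\kappa$ lies in $\mathcal Z_\kappa\cap(2,3+2\sqrt2)$.

At $z_\kappa$ we have $\sigma_+=2\sigma_-=\frac23(m+L)$, and (5) gives $q(\kappa,z_\kappa)=q(\kappa)$. Now apply Theorem 2 with $U=(z_\kappa,z_\kappa+\varepsilon)$ and let $\varepsilon\to0$. ∎

### A.7 Two Eigenvalues

We use the Ramanujan–Nagell theorem (Nagell, 1961): $2^i-7$ is a perfect square only for $i\in\{3,4,5,7,15\}$.

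*Proof of Theorem 4.* In a nonterminating run, both components of the gradient are always nonzero. Let $x_k$ be the logarithm of the ratio before step $k$, and put $\bar r(x)=r(e^x)$. By Lemma 1, for $k\ge1$,
$$x_{k+1}=\begin{cases}x_k-2x_{k-1}&\text{if }\bar r(x_k)\le2\bar r(x_{k-1}),\\-x_k&\text{otherwise (a rejection at }x_k).\end{cases} \tag{19}$$

*Finitely many rejections.* In this case, eventually $x_k=C\,2^{k/2}\cos(k\phi+\phi_0)$ with $\cos\phi=1/\sqrt8$. The number $2\cos2\phi=-3/2$ is not an algebraic integer, so $\phi/\pi$ is irrational. If $C\neq0$, there is a subsequence with $x_{k-1}\to-\infty$ and $x_k\to+\infty$. Along it $\bar r(x_k)/\bar r(x_{k-1})\to\kappa>2$, which forces further rejections. So $C=0$, which is case (a).

*Infinitely many rejections.* From a rejection at $X$ until the next one, the values are $u_jX$, where $u_{j+1}=u_j-2u_{j-1}$ and
$$u_0,u_1,\ldots=1,\,-1,\,-3,\,-1,\,5,\,7,\,-3,\,-17,\,-11,\,23,\,45,\,-1,\ldots$$
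Here $X\neq0$, since otherwise no rejection follows. All $u_j$ are odd. So from one rejection to the next, $|X|$ either stays fixed or at least triples.

Suppose first that $|X|$ is bounded, hence eventually constant. Induction gives
$$(4u_{j-1}-u_j)^2+7u_j^2=2^{j+4}.$$
By the Ramanujan–Nagell theorem, $|u_j|=1$ with $j\ge1$ only for $j\in\{1,3,11\}$, and then $u_j=-1$. The late rejections therefore alternate between some $X>0$ and $-X$.

A rejection requires $x$ to have increased. Starting from $X$, this leaves only $j=3$, so $\bar r(-X)>2\bar r(-3X)$. Starting from $-X$, it leaves $j=1$ or $j=11$. However,
$$\bar r(3X)>\bar r(-X)>2\bar r(-3X)>2\bar r(-7X),$$
so a rejection occurs by $j=6$. Hence $j=1$, and $\bar r(X)>2\bar r(-X)$. Thus $e^X\in\mathcal Z_\kappa$, which is case (b). By Section 2.3, it is possible exactly when $\kappa>\kappa_c$.

Suppose next that $|X|\to\infty$. A rejection at a large negative value $-X$ is followed by one at $X$. For large $X>0$, the ratio $\bar r(-X)/\bar r(-3X)$ is close to $1$, while $\bar r(5X)/\bar r(-X)$ is close to $\kappa>2$. So the next rejection is at $5X$, five rounds later.

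The four steps in between use $\bar r(X),\bar r(X),\bar r(-X),\bar r(-3X)$. They multiply the norm of the dominant component $g^{(L)}$ by a factor of order $e^{-2X}$. Summing the exponents over periods and using the monotonicity of $F$ gives case (c).

*Case (a) is null.* After a rejection at $X\ne0$, no later value is zero. So (a) requires $x_k=0$ at or before the first rejection. If round $0$ is rejected, this means $x_0=0$. Otherwise it is one of countably many nontrivial linear relations between $x_0$ and $x_1=x_0+2\log|(L-\sigma_0)/(\sigma_0-m)|$. Each defines a null set. ∎

*Proof of Corollary 8.* Here $\tilde H=I$, $m=1-\varrho$, $L=1+(K-1)\varrho$ and $g_0\sim\mathcal N(0,M)$. The initial ratio is distributed as $L\chi_1^2/(m\chi_{K-1}^2)$, with independent chi-squared variables. It converges in law to $\varrho N^2/(1-\varrho)$. The initial Rayleigh quotient therefore tends to infinity in probability, and round $0$ is rejected with probability tending to one.

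As $K\to\infty$, $\bar r(x)/L\to e^x/(1+e^x)$. Consider (19) with this limiting function, started from a rejection at $\log z\ne0$. The set of cycle parameters is now $(2,\infty)$, so any rejection with $|X|>\log2$ starts a cycle. Hence $|X|$ stays bounded, and the preceding proof shows that a six-cycle is reached after finitely many steps. Let $\Phi(z)$ be its parameter.

A tie in one of the comparisons in (19) is a nontrivial analytic equation in $\log z$. So for all but countably many $z$, no tie occurs. The finitely many decisions up to the first complete cycle are then the same for all nearby initial ratios and all large $K$. By the continuous mapping theorem, the run lands on a cycle with probability tending to one, and its parameter converges in law to $Z$.

Finally, (5) gives $1-q(\kappa,z)\sim(z+2+1/z)/(3\kappa)$ locally uniformly in $z$, and $\kappa\sim K\varrho/(1-\varrho)$. ∎
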